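\documentclass[journal,draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ib}{{\bar\imath}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\bs}[1]{\mathbf{#1}}

\begin{document}
\title{A Simple Achievability Proof for Discrete Memoryless Interference Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the inner bound of Kang, Lee, Chung and Suh for finite-alphabet memoryless interference channels with two users and any number of relays. The proof treats relaying and message coding separately. A list-size estimate for a single block and the chain rule for entropy turn the network into an interference channel without relays, on which an ordinary Han-Kobayashi code achieves the region. We use no compression indices, no covering, Markov or joint typicality lemma, and no previous coding theorem. We also recover their capacity region for a class of injective channels with one relay.
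\end{abstract}

\allowdisplaybreaks

\section{Introduction}
The standard inner bound for the discrete memoryless interference channel (DM-IC) is due to Han and Kobayashi \cite{HK}. Chong, Motani, Garg and El Gamal \cite{CMGE} described it by seven inequalities. For relaying, the compress-and-forward scheme of Cover and El Gamal \cite{CE} was extended to networks in \cite{ADT,LKEC,YA}, and its general form is called noisy network coding. Kang, Lee, Chung and Suh \cite{KLCS} joined the two schemes and obtained an inner bound for the discrete memoryless interference multi-relay channel (DM-IMRC). Their decoders search jointly over the messages and the compression indices of all relays in all blocks. The analysis has eleven error events, uses the covering, Markov and joint typicality lemmas, and ends by eliminating the compression rates and the split rates.

Other proofs of noisy network coding are known. Backward decoding \cite{WX,HouKramer} treats one block at a time, but it needs an extra phase to deliver the last indices and an argument for discarding relays whose indices cannot be decoded. Lee and Chung \cite{LeeChung} apply a general coding theorem to the network unfolded in time. Yassaee, Aref and Gohari \cite{YAG} give a proof by random binning, written for one relay.

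In this paper, we prove the bound of \cite{KLCS} without decoding any relay signal. Each relay draws its compressed observation and its next input together from one public table of random numbers. Every block then has exactly the intended distribution. Once the next input is revealed, the table acts as a hash of the present signals of the relay, and counting the candidates that pass all the hashes gives the cut expressions of \cite{KLCS}. The chain rule, taken backward in time, shows that only the last relay inputs have to be paid for. This one inequality replaces the error analysis across blocks, and what remains is a DM-IC.

Several ingredients come from earlier work. Random relay maps serve as an inner code in \cite{ADT}, and the Slepian-Wolf view of relaying appears in \cite{YA,YAG}. Our sampling rule is the finite form of the Poisson functional representation of Li and El Gamal \cite{LiEG}. It was developed into a coding technique by Li and Anantharam \cite{LiAn} and applied to one-shot relaying by Liu and Li \cite{LiuLi}. For broadcast channels, Salek and Smith \cite{SS} reveal a terminal variable, work backward, and code over the induced channel, much as we do in the chain rule step.

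Section \ref{sec:model} fixes the model. Section \ref{sec:result} states the inner bound and deduces it from two lemmas, which are proved in the Appendix. Section \ref{sec:injec} treats the injective class.

\section{Model}\label{sec:model}
A DM-IMRC is a memoryless channel $p(y_3^N,y_4,y_5|x_1,x_2,x_3^N)$ with finite alphabets. Source $i\in\{1,2\}$ has input $X_i$, its destination observes $Y_{i+3}$, and relay $k\in[1:N]$ has input $X_{3,k}$ and output $Y_{3,k}$. We write $\ib=3-i$, $X_3^N=(X_{3,1},\ldots,X_{3,N})$ and $X_3(S)=(X_{3,k}:k\in S)$, and likewise for other relay variables. Logarithms are to base two.

In a code of length $n$, the two messages are independent and uniform on sets of sizes $\lceil 2^{nR_1}\rceil$ and $\lceil 2^{nR_2}\rceil$. Each source sends a function of its message, each relay symbol is a function of the earlier observations of that relay, and destination $i+3$ estimates message $i$ from $Y_{i+3}^n$. The pair $(R_1,R_2)$ is \emph{achievable} if the probability that either estimate is wrong can be made to vanish as $n\to\infty$. We allow all real rates; a negative rate, like rate zero, means a single message. The capacity region is the closure of the set of nonnegative achievable pairs.

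\section{Main results}\label{sec:result}
Take finite-valued auxiliary variables and a probability mass function (pmf)
\begin{equation}\label{eq:pmf}
p(q)p(u_1,x_1|q)p(u_2,x_2|q)\,p(y_3^N,y_4,y_5|x_1,x_2,x_3^N)\prod_{k=1}^N p(x_{3,k}|q)p(\hat y_{3,k}|y_{3,k},x_{3,k},q).
\end{equation}
For $i\in\{1,2\}$ and $A\subseteq\{1,2\}$, let $U_A=(U_a:a\in A)$ and
\begin{align}
F_i(A)=\min_{S\subseteq[1:N]}\big\{&I(X_i,U_\ib,X_3(S);\hat Y_3(S^c),Y_{i+3}|U_A,X_3(S^c),Q)\nonumber\\
&-I(\hat Y_3(S);Y_3(S)|X_i,U_\ib,X_3^N,\hat Y_3(S^c),Y_{i+3},Q)\big\}.\label{eq:F}
\end{align}
In this notation, Theorem 1 of \cite{KLCS} reads as follows.\footnote{The conditioning on $Q$ is left implicit in that theorem and is displayed in Corollary 1 of \cite{KLCS}. It cannot be dropped: otherwise $X_1=X_2=Q$ would give positive rates on the channel $Y_4=X_2$, $Y_5=X_1$.}

\begin{theorem}\label{thm:main}
For the DM-IMRC, $(R_1,R_2)$ is achievable if, for some pmf \eqref{eq:pmf} and both $i=1,2$,
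\begin{equation}\label{eq:region}
\begin{aligned}
R_i&<F_i(\{\ib\}),\\
R_1+R_2&<F_i(\{1,2\})+F_\ib(\emptyset),\\
R_1+R_2&<F_1(\{1\})+F_2(\{2\}),\\
2R_i+R_\ib&<F_i(\{1,2\})+F_i(\emptyset)+F_\ib(\{\ib\}).
\end{aligned}
\end{equation}
\end{theorem}

We use two lemmas. The first involves no messages, and the second involves no relays.

\begin{lemma}\label{lem:relay}
Fix a pmf \eqref{eq:pmf} and $\delta>0$. There are a length $\ell$, a random vector $G$, relay functions for $\ell$ channel uses determined by $G$, and an input distribution $p(u_1^\ell,x_1^\ell|g)p(u_2^\ell,x_2^\ell|g)$ such that, for all $i$ and $A$,
\[
I(X_i^\ell,U_\ib^\ell;Y_{i+3}^\ell|U_A^\ell,G)\ge\ell\,(F_i(A)-\delta).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:relay}.
\end{IEEEproof}

The second lemma is the Han-Kobayashi bound in the form of \cite{CMGE}, except that the time-sharing variable may also select the channel.

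\begin{lemma}\label{lem:hk}
Let a DM-IC $p(y_4,y_5|x_1,x_2,g)$ depend on a parameter $g$ that the code fixes in advance for each channel use. Let $G$ be a random vector of parameters, and let $(U_1,X_1)$ and $(U_2,X_2)$ be finite-valued and independent given $G$. Then $(R_1,R_2)$ is achievable if \eqref{eq:region} holds with $F_i(A)$ replaced by
\[
J_i(A)=I(X_i,U_\ib;Y_{i+3}|U_A,G).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:hk}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Choose $\delta>0$ so that \eqref{eq:region} still holds with every $F_i(A)$ lowered by $\delta$, and apply Lemma \ref{lem:relay}. Divide time into frames of length $\ell$, and restart the relays in each frame with the functions given by a value $g$ of $G$. A frame is then one use of a DM-IC with parameter $g$. By Lemma \ref{lem:hk}, $(\ell R_1,\ell R_2)$ is achievable on it. For code lengths not divisible by $\ell$, start from slightly larger rates and leave the last symbols unused.
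\end{IEEEproof}

\begin{remark}
Eliminating the nonnegative split rates in \cite{KLCS} also yields conditions that are absent from \eqref{eq:region}, such as $R_1<F_1(\{1,2\})+F_2(\{2\})$ and $F_i(\{1,2\})>0$. Removing them takes a further argument; for the DM-IC, the first is removed in \cite{CMGE} by changing the input pmf. They do not arise here, because the code in Appendix \ref{app:hk} is defined for all real split rates. A different construction, which avoids rate splitting altogether, is given in \cite{Mur}.
\end{remark}

\section{Capacity region of an injective class}\label{sec:injec}
The following class from \cite{KLCS} extends the channels of El Gamal and Costa \cite{EC}. There is one relay. For $i=1,2$, let $T_i$ be a function of $X_i$, and let
\[
Y_{i+3}=(Y'_{i+3},X_3),\qquad Y'_{i+3}=y_{i+3}(X_i,T_\ib),\qquad Y_3=f_i(X_i,Y'_{i+3}),
\]
where $y_{i+3}(x_i,\cdot)$ is one-to-one for every $x_i$. The relay link has rate $R_0=\log|\mathcal X_3|$. Theorem 2 of \cite{KLCS} takes the following form.

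\begin{theorem}\label{thm:cap}
The capacity region of such a channel consists of the nonnegative pairs that, for some $p(q)p(x_1|q)p(x_2|q)$, satisfy \eqref{eq:region} with $\le$ in place of $<$ and with
\begin{equation}\label{eq:Fdet}
F_i(A)=\min\{H(Y_3,Y'_{i+3}|T_A,Q),\;H(Y'_{i+3}|T_A,Q)+R_0\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take $U_i=T_i$, $\hat Y_3=Y_3$, and $X_3$ uniform and independent of $Q$. Since $(Y_3,Y'_{i+3})$ is a function of $(X_i,T_\ib)$, \eqref{eq:F} becomes \eqref{eq:Fdet}. Lowering both rates by any positive amount makes the inequalities strict, so Theorem \ref{thm:main} applies. For the converse, see Appendix \ref{app:conv}.
\end{IEEEproof}

\appendices
\section{Proof of Lemma \ref{lem:relay}}\label{app:relay}
The relays sample by the following rule; compare \cite{LiEG,LiAn}.

\begin{lemma}\label{lem:race}
Let $\kappa$ be a pmf on a finite set $\Omega$, and let $\xi(\omega)$, $\omega\in\Omega$, be independent exponential variables of mean one. Call the minimizer of $\xi(\omega)/\kappa(\omega)$ over the support of $\kappa$ the \emph{winner}. Then $\omega$ wins with probability $\kappa(\omega)$. If $\kappa(\omega)>0$, $\omega'\ne\omega$ and $\theta>0$, then
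\[
\Prob\{\xi(\omega)>\theta\mid\omega\text{ wins}\}=e^{-\theta/\kappa(\omega)},\qquad
\Prob\{\xi(\omega')\le\theta\mid\omega\text{ wins}\}\le\theta.
\]
\end{lemma}
\begin{IEEEproof}
Given $\xi(\omega)=t$, the point $\omega$ wins when every other entry $\xi(\omega')$ exceeds $t\kappa(\omega')/\kappa(\omega)$. Hence $\Prob\{\omega\text{ wins},\,\xi(\omega)\in dt\}=e^{-t/\kappa(\omega)}dt$, which gives the first two claims. Conditioning $\xi(\omega')$ to exceed a given level can only lower the probability that it is at most $\theta$, and this probability was $1-e^{-\theta}\le\theta$.
\end{IEEEproof}

Choose $\epsilon>0$ and an integer $b$ with
\begin{equation}\label{eq:choice}
(N+2)\epsilon+\frac1b\sum_k\log|\mathcal X_{3,k}|\le\delta.
\end{equation}
A frame consists of $b$ blocks of a large length $n$, so $\ell=nb$. Bold letters denote sequences of length $n$, and $p$ applied to them denotes the product pmf obtained from \eqref{eq:pmf}.

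\subsubsection{Table generation}
Draw $\bs Q\sim p(\bs q)$, to be used in all $b$ blocks. Given $\bs Q$, draw the first inputs of the relays independently from $p(\bs x_{3,k}|\bs q)$. For each relay $k$ and block $j$, independently draw a table of independent mean-one exponential variables
\[
\xi_{kj}(\bs x,\hat{\bs y},\bs x'),\qquad(\bs x,\hat{\bs y},\bs x')\in\mathcal X_{3,k}^n\times\hat{\mathcal Y}_{3,k}^n\times\mathcal X_{3,k}^n.
\]
Let $G$ consist of $\bs Q$, the first relay inputs and the tables. Given $G$, the source sequences are drawn from $p(\bs u_i,\bs x_i|\bs q)$, independently for each source and block.

\subsubsection{Relay encoding}
Suppose that relay $k$ sends $\bs x$ and receives $\bs y$ in block $j$. It selects the pair $(\hat{\bs y},\bs x')$ that minimizes
\begin{equation}\label{eq:rule}
\frac{\xi_{kj}(\bs x,\hat{\bs y},\bs x')}{p(\hat{\bs y}|\bs y,\bs x,\bs q)\,p(\bs x'|\bs q)},
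\end{equation}
where the denominator uses the two factors of relay $k$ in \eqref{eq:pmf}. Its compressed observation is $\hat{\bs y}$, and its input in block $j+1$ is $\bs x'$. This is the rule of Lemma \ref{lem:race}, with $\kappa=0$ on the triples whose first coordinate is not $\bs x$. Let $\bs D_j$ be the tuple of relay inputs in block $j$. The tuple $\bs D_{b+1}$ is selected but not sent.

The signals of every block are exactly i.i.d.\ according to \eqref{eq:pmf}. Indeed, suppose that $\bs D_j\sim\prod_kp(\bs x_{3,k}|\bs q)$ given $\bs Q$, as is true for $j=1$. Given $\bs Q$, the tuple $\bs D_j$ is independent of the source sequences and tables of block $j$. By Lemma \ref{lem:race}, the relays therefore draw their pairs independently from the denominators in \eqref{eq:rule}, given the inputs and outputs of the block. So block $j$ has the stated distribution, and $\bs D_{j+1}$ again has distribution $\prod_kp(\bs x_{3,k}|\bs q)$ given $\bs Q$.

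\subsubsection{The cut expressions}
The construction does not depend on $i$ or $A$. Fix them now, and put
\begin{gather*}
V=(X_i,U_\ib),\qquad W=(U_A,Q),\qquad Y=Y_{i+3},\qquad Z_k=(X_{3,k},\hat Y_{3,k}),\qquad Z=(Z_1,\ldots,Z_N),\\
h(S)=H(V,Z(S)|Z(S^c),W,Y),\qquad c_k=H(\hat Y_{3,k}|Y_{3,k},X_{3,k},Q)+H(X_{3,k}|Q).
\end{gather*}
By \eqref{eq:pmf}, the two mutual informations in \eqref{eq:F} equal, respectively,
\begin{gather*}
H(V|W)+\sum_{k\in S}H(X_{3,k}|Q)-H(V,X_3(S)|Z(S^c),W,Y),\\
H(\hat Y_3(S)|V,X_3(S),Z(S^c),W,Y)-\sum_{k\in S}H(\hat Y_{3,k}|Y_{3,k},X_{3,k},Q).
\end{gather*}
In the second line we may condition on $W$ because $U_i$ is independent of all other variables given $(X_i,Q)$. Subtracting, we obtain
\begin{equation}\label{eq:Delta}
F_i(A)=H(V|W)-\Delta,\qquad\text{where }\Delta=\max_S\Big\{h(S)-\sum_{k\in S}c_k\Big\}\ge h(\emptyset)\ge0.
\end{equation}

\subsubsection{Analysis of one block}
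Fix a block $j$ and drop its index. Write $\bs D_{j+1}=(\bs X'_1,\ldots,\bs X'_N)$ and $\theta_k=2^{-n(c_k-\epsilon)}$. Let $\mathcal L$ be the list of all $(\bs v,\bs z)$ such that
\begin{align}
p(\bs v,\bs z(S)|\bs z(S^c),\bs W,\bs Y)&\ge2^{-n(h(S)+\epsilon)}&&\text{for all }S\subseteq[1:N],\label{eq:test1}\\
\xi_k(\bs z_k,\bs X'_k)&\le\theta_k&&\text{for all }k\in[1:N],\label{eq:test2}
\end{align}
where a probability conditioned on a null event is read as zero. The list is determined by $(\bs D_{j+1},\bs W,\bs Y,G)$.

The true pair $(\bs V,\bs Z)$ is in $\mathcal L$ with probability tending to one. For \eqref{eq:test1}, this is the law of large numbers. For \eqref{eq:test2}, let $\kappa_k$ be the denominator in \eqref{eq:rule} at the winner. Then $-\frac1n\log\kappa_k\to c_k$ in probability, so by Lemma \ref{lem:race} the $k$th test fails with probability $\Exp\,e^{-\theta_k/\kappa_k}\to0$.

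To bound the size of $\mathcal L$, condition on $\bs Q$, all signals of the block, and $\bs D_{j+1}$. The $N$ tables of the block remain independent, since each is conditioned only on its own winner. Group the candidates by $S=\{k:\bs z_k\ne\bs Z_k\}$. In one group, $\bs z(S^c)$ is fixed, so at most $2^{n(h(S)+\epsilon)}$ candidates satisfy \eqref{eq:test1}. By Lemma \ref{lem:race}, each satisfies \eqref{eq:test2} with probability at most $\prod_{k\in S}\theta_k$. Hence
\[
\Exp|\mathcal L|\le\sum_S2^{n(h(S)+\epsilon)}\prod_{k\in S}\theta_k\le2^N2^{n(\Delta+(N+1)\epsilon)}.
\]
Describe $(\bs V,\bs Z)$ by saying whether it is in the list, and then giving its position if it is and its value if it is not. By Jensen's inequality, for large $n$,
\begin{align}
H(\bs V,\bs Z|\bs D_{j+1},\bs W,\bs Y,G)&\le1+\log(1+\Exp|\mathcal L|)+\Prob\{(\bs V,\bs Z)\notin\mathcal L\}\,n\log|\mathcal V\times\mathcal Z|\nonumber\\
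&\le n(\Delta+(N+2)\epsilon).\label{eq:block}
\end{align}
Take $n$ large enough for this to hold for all $i$, $A$ and $j$.

\subsubsection{Analysis of the frame}
Apply the chain rule in the order $\bs D_{b+1},(\bs V_b,\bs D_b),\ldots,(\bs V_1,\bs D_1)$, where the subscripts denote blocks. Since $\bs D_j$ is part of the sequence $\bs Z$ of block $j$, \eqref{eq:block} and \eqref{eq:choice} give
\[
H(V^\ell|W^\ell,Y^\ell,G)\le H(\bs D_{b+1})+\sum_{j=1}^bH(\bs V_j,\bs D_j|\bs D_{j+1},\bs W_j,\bs Y_j,G)\le\ell(\Delta+\delta).
\]
Subtract this from $H(V^\ell|W^\ell,G)=\ell H(V|W)$ and use \eqref{eq:Delta}. As $G$ contains $\bs Q$, the result is $I(V^\ell;Y^\ell|U_A^\ell,G)\ge\ell(F_i(A)-\delta)$.\hfill\IEEEQED

\section{Proof of Lemma \ref{lem:hk}}\label{app:hk}
We use superposition coding with nonunique decoding, as in \cite{CMGE}.

\setcounter{subsubsection}{0}
\subsubsection{Rate splitting}
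The three sum-rate inequalities say that the open intervals
\[
\mathcal I_i=\big(R_i-J_i(\{1,2\}),\;J_\ib(\emptyset)-R_\ib\big),\quad i=1,2,\qquad
\mathcal I=\big(R_1-J_1(\{1\}),\;J_2(\{2\})-R_2\big)
\]
are nonempty. The two weighted inequalities say that $\mathcal I$ meets the interval of differences
\[
\mathcal I_1-\mathcal I_2=\big(2R_1-J_1(\{1,2\})-J_1(\emptyset),\;J_2(\{1,2\})+J_2(\emptyset)-2R_2\big).
\]
Choose $r_i\in\mathcal I_i$ with $r_1-r_2\in\mathcal I$. Together with the bounds on the single rates, this means that for some $\epsilon>0$ and all $i$ and $A$,
\begin{equation}\label{eq:split}
\rho_i(A)\triangleq R_i-r_i\,1\{i\in A\}+r_\ib\,1\{\ib\notin A\}\le J_i(A)-2\epsilon.
\end{equation}
We do not require $0\le r_i\le R_i$.

\subsubsection{Codebook generation and encoding}
Let $L$ be the code length, $M_i=\lceil2^{LR_i}\rceil$ and $K_i=\lceil2^{Lr_i}\rceil$. As before, pmfs of sequences are products. Draw the parameters $G^L$ i.i.d. For each residue $s$ modulo $K_i$, independently draw a cloud center $U_i^L(s)$ from $p(u_i^L|G^L)$. For each $m\in[1:M_i]$, independently draw $X_i^L(m)$ from $p(x_i^L|U_i^L(m\bmod K_i),G^L)$. Source $i$ sends $X_i^L(m_i)$ for its message $m_i$.

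\subsubsection{Decoding}
A candidate at destination 4 is a pair $(m,s)$, consisting of a message of source 1 and a cloud of source 2. It has cloud centers $U_1^L(m\bmod K_1)$ and $U_2^L(s)$; let $U_A^L$ denote those with index in $A$. The candidate is accepted if
\begin{equation}\label{eq:accept}
p(Y_4^L|X_1^L(m),U_2^L(s),G^L)\ge2^{L(J_1(A)-\epsilon)}\,p(Y_4^L|U_A^L,G^L)\qquad\text{for all }A\subseteq\{1,2\}.
\end{equation}
The decoder outputs the message of an accepted candidate, if there is one. Destination 5 works symmetrically.

\subsubsection{Error analysis}
For the transmitted candidate, the logarithm of the ratio of the two probabilities in \eqref{eq:accept} is a sum of $L$ i.i.d.\ terms. They are integrable since $Y_4$ is finite-valued, and their mean is $J_1(A)$ since $U_1\to(X_1,U_2,G)\to Y_4$ is a Markov chain. So this candidate is accepted with probability tending to one.

Consider a candidate with $m\ne m_1$, and let $A$ be the set of sources for which its cloud index is the transmitted one. Given $(U_A^L,G^L)$, the pair $(X_1^L(m),U_2^L(s))$ is independent of $Y_4^L$ and is distributed like the transmitted pair. Given $(Y_4^L,U_A^L,G^L)$, the left side of \eqref{eq:accept} therefore has mean $p(Y_4^L|U_A^L,G^L)$. By Markov's inequality, the candidate is accepted with probability at most $2^{-L(J_1(A)-\epsilon)}$.

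There are $M_1-1\le2^{LR_1}$ wrong messages. At most $(M_1-1)/K_1\le2^{L(R_1-r_1)}$ of them lie in the cloud of $m_1$. Source 2 has $K_2-1\le2^{Lr_2}$ wrong clouds. These counts hold for all real $R_i$ and $r_i$. Thus at most $2^{L\rho_1(A)}$ wrong candidates have a given set $A$, and by \eqref{eq:split} the probability that any wrong candidate is accepted is at most $4\cdot2^{-L\epsilon}$. The same holds at destination 5. Finally, fix $G^L$ and the codebooks so that the error probability is no larger than its average.\hfill\IEEEQED

\section{Converse for Theorem \ref{thm:cap}}\label{app:conv}
This is the genie argument of \cite{EC,KLCS}, with its cases written as one formula. Take a sequence of codes with vanishing error probability, put $r_i=H(T_i^n)/n$, and define $\rho_i(A)$ as in \eqref{eq:split}. Given $X_i^n$, the sequences $Y_{i+3}^n$ and $T_\ib^n$ determine each other, because $X_3^n$ is a function of $Y_3^n$. Fano's inequality and the independence of the sources give
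\begin{align*}
nR_i-o(n)&\le I(X_i^n;T_A^n,Y_{i+3}^n)=I(X_i^n;T_A^n)+H(Y_{i+3}^n|T_A^n)-H(T_\ib^n|X_i^n,T_A^n)\\
&=nr_i\,1\{i\in A\}+H(Y_{i+3}^n|T_A^n)-nr_\ib\,1\{\ib\notin A\}.
\end{align*}
The remaining entropy is at most $H(Y_3^n,Y_{i+3}^{\prime n}|T_A^n)$, and also at most $H(Y_{i+3}^{\prime n}|T_A^n)+nR_0$. With $Q$ a uniform time index, we obtain $\rho_i(A)\le F_i(A)+o(1)$ for the quantities \eqref{eq:Fdet}. In each sum that occurs in \eqref{eq:region}, the terms $r_1$ and $r_2$ cancel, so those inequalities hold up to $o(1)$. The vector of entropies in \eqref{eq:Fdet} ranges over the convex hull of a compact set, and passing to a convergent subsequence completes the proof.\hfill\IEEEQED

\end{document}
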